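# Delay versus Inverse Causality: a Sharp Power Bound for Testing Weak Exogeneity with Many Omitted Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymmetric Portmanteau test of Andriollo (2026) guards against inverse causality by deleting, at lag $j$, all cross-products between dates at least $j$ apart. This paper asks whether another test could recover the deleted information. The shock is scalar, standardized and conditionally homoskedastic, with bounded conditional kurtosis. The $N$ omitted variables are marginally Gaussian white noise. Weak exogeneity may fail linearly at $m$ consecutive lags, which start at $J$ and are all $o(T)$. Suppose that $p=Nm\ge T^{1+c}$ for some $c>0$, with an explicit larger margin if $m>J$. Then, for $R^2$ bounded away from one, no level-$\alpha$ test guarantees asymptotic power above $\Phi(R^2\sqrt{TJ/p}-z_\alpha)$. A banded Portmanteau test attains this bound when $p=o(TJ)$, and for a single lag its statistic is Andriollo's corrected sum. Without inverse causality, any $R^2\gg\sqrt p/T$ is detectable. With it, even $R^2=0.99$ is undetectable when $p\gg TJ$. If instead $p\le T^{1-c}$, the order $\sqrt p/T$ remains attainable.

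## 1 Introduction

A series can be read as a structural shock only if it cannot be forecast, whether from the variables in the model or from those left out. This property is weak exogeneity. It is commonly checked by correlating the shock with many lags of omitted variables. The check is complicated by *inverse causality*: a genuine shock is expected to move those same variables later on.

Andriollo (2026) proposes a way to leave that channel unspecified. Write $X_t$ for the shock and $Z_t$ for the omitted variables. The squared sample cross-correlation at lag $j$ is a sum of cross-products $X_tX_sZ_{t-j}'Z_{s-j}$. His asymmetric Portmanteau statistic keeps those with $|t-s|<j$, and the null variance of the retained cross-products does not involve inverse causality. Only a fraction of about $2j/T$ of the terms survives. One might therefore expect that a better test could keep the robustness and recover much of the power.

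This paper shows that, with many omitted variables, no test can. Let $Z_t\in\mathbb R^N$ be marginally Gaussian white noise. Let a standardized, conditionally homoskedastic shock depend linearly on $m$ consecutive lags of $Z$, the shortest being $J$ and the longest $o(T)$. Suppose that the number $p=Nm$ of cross-correlations exceeds $T$ by a power of $T$, with the larger margin of Assumption 2 when $m>J$. Under unrestricted inverse causality, and for $R^2$ bounded away from one, the power that a level-$\alpha$ test can guarantee is asymptotically at most

$$
\Phi\Big(R^2\sqrt{TJ/p}-z_\alpha\Big). \tag{1}
$$

Here $R^2$ is the forecastable share of the shock's variance, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The bound is attained when $p=o(TJ)$.

The factor $TJ$ counts the pairs of dates less than $J$ apart. Inverse causality can erase the evidence in all other pairs, without changing the law of $Z$, the law of the innovations, or the equation for $X$. Three consequences follow under these conditions.

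- At a single lag, Andriollo's deletion rule is asymptotically maximin, including the constant.
- With several lags, only the shortest delay counts. The further pairs that his rule keeps at longer lags add no guaranteed power.
- If the violation may begin at lag one, no test guarantees power above its level against any fixed $R^2<1$.

The dimension $p\approx T$ is the dividing line. For $p\le T^{1-c}$, a different test detects $R^2$ of order $\sqrt p/T$ under any inverse causality.

**Literature.** The results connect three lines of work. The first is cross-correlation testing, from Haugh (1976) and Hong (1996) to Andriollo (2026), to whom the deletion rule is due. Those papers keep the dimension fixed and study particular statistics. The bound here applies to all tests, and it requires $N$ to grow.

The second is signal detection with independent observations. Ingster, Tsybakov and Verzelen (2010) show that the full sum of cross-products detects $R^2\gg\sqrt p/T$ whenever $p=o(T^2)$; see also Zhong and Chen (2011). Ramdas et al. (2016) give a lower bound of that order for testing cross-covariances. Eq. (1) shows that inverse causality multiplies this order by $\sqrt{T/J}$.

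The third is regression with feedback. Mikusheva and Sølvsten (2025) find that least squares is biased with many weakly exogenous regressors, and correct it under linear feedback of finite duration. Khamaru et al. (2021) and Lin et al. (2023) study the limits of estimating a coefficient from adaptively collected data. In their lower bounds the adversary also shapes the law of the regressors. We know of no earlier testing bound under feedback that holds this law fixed, or that identifies the role of the delay.

**Outline.** Section 2 sets up the problem and defines the test. Section 3 states the bound and its attainment. Section 4 draws the implications for checking shock series, and Section 5 lists what remains open. The proofs are in Appendices A and B.

## 2 The Testing Problem

Section 2.1 gives the model and describes how much freedom it leaves to inverse causality. Section 2.2 defines the statistic.

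### 2.1 Preliminaries and the Reach of Inverse Causality

Let $X_t\in\mathbb R$ and $Z_t\in\mathbb R^N$. The lags under examination are $J,\dots,M$, with $J\ge1$. Put

$$
m=M-J+1,\qquad p=Nm,\qquad z_t=(Z_{t-J}',\dots,Z_{t-M}')'\in\mathbb R^p .
$$

At no extra cost, we allow inverse causality to take at least $\ell\ge0$ periods to act. Define

$$
\mathcal F_t=\sigma(X_s,\ s\le t;\ Z_s,\ s\le t+\ell),\qquad B=J+\ell .
$$

Thus $B$ is the shortest time in which an innovation can travel from $X$ to $Z$ and back. The unrestricted case of Andriollo (2026) is $\ell=0$, where $\mathcal F_{t-1}$ is the joint past and $B=J$. The integers $N,J,M,\ell$ are known and may depend on $T$. The sample is $X_1,\dots,X_T$ and $Z_{1-M},\dots,Z_T$.

**Assumption 1.** The process $\{X_t,Z_t\}$ is strictly stationary, the $Z_t$ are i.i.d. $\mathcal N(0,I_N)$, and

$$
X_t=\beta'z_t+\sigma\epsilon_t,\qquad \sigma^2=1-\|\beta\|^2>0. \tag{2}
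$$

For a fixed $\kappa\ge3$,

$$
\mathbb E[\epsilon_t|\mathcal F_{t-1}]=0,\qquad \mathbb E[\epsilon_t^2|\mathcal F_{t-1}]=1,\qquad \mathbb E[\epsilon_t^4|\mathcal F_{t-1}]\le\kappa .
$$

Then $\operatorname{Var}X_t=1$, and $R^2=\|\beta\|^2=\sum_{j\ge1}\|\mathbb E X_tZ_{t-j}\|^2$ is the quantity that Portmanteau statistics target. Let $\mathcal H_0$ be the set of laws satisfying Assumption 1 with $\beta=0$. For $r\in(0,1)$, let $\mathcal H_1(r)$ be the set with $\|\beta\|^2\ge r$.

A sequence of tests $\varphi_T$ has *asymptotic level* $\alpha\in(0,1)$ if $\limsup_T\sup_{\mathcal H_0}\mathbb E\varphi_T\le\alpha$. Its *guaranteed power* is

$$
\pi_T(\varphi_T,r)=\inf_{\mathcal H_1(r)}\mathbb E\varphi_T .
$$

Although $Z$ is i.i.d., it can respond to past innovations in many ways. To describe them, write $Z_t=W_{t+1}-W_t$, where $W$ is a Brownian motion in $\mathbb R^N$ on $[1-M,n+1]$. Let $\mathcal G_u$ be its filtration, held constant after time $n+1$.

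**Proposition 1.** *Let $Y(u)\in\mathbb R^n$ be a continuous $\mathcal G_u$-martingale with $Y_s(u)=0$ for $u\le s+\ell$. Suppose that its quadratic variation matrix satisfies $A(u)\preceq vI$ for a constant $v>0$. With $\eta\sim\mathcal N(0,I_n)$ independent of $W$, set*

$$
\xi=Y(\infty)+\big(vI-A(\infty)\big)^{1/2}\eta .
$$

*Then each $\xi_t$ is $\mathcal N(0,v)$ and independent of $\mathcal G_{t+\ell}\vee\sigma(\xi_1,\dots,\xi_{t-1})$.*

So any unforecastable function of $Z$ can serve as the conditional mean of an innovation given $Z$, provided its quadratic variation is small. Completing a quadratic variation with independent noise is a classical device in martingale limit theory; see, for example, Belloni and Oliveira (2018). The resulting laws are causal couplings in the sense of Backhoff et al. (2017). The work in this paper lies in the choice of $Y$.

### 2.2 A Banded Portmanteau Statistic

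For $B\ge2$, let $\nu=\sum_{h=1}^{B-1}(T-h)$ and define

$$
\mathcal T_B=\frac1{\sqrt{\nu p}}\sum_{j=J}^{M}\ \sum_{\substack{1\le s<t\le T\\ t-s<B}}X_tX_s\,Z_{t-j}'Z_{s-j}. \tag{3}
$$

For $m=1$ and $\ell=0$, this is the lag-$J$ term of Andriollo's corrected sum $\mathcal T^c_{2\omega}$, up to scaling and the use of presample values. With several lags, it applies the band of the shortest lag to all of them.

When $m>1$, a violation can make $X$ serially correlated, and this can inflate the variance of (3). Such violations are visible from $X$ alone. For a series $y$, let $\hat\gamma_y(h)=T^{-1}\sum_{t=|h|+1}^Ty_ty_{t-|h|}$. Let $BP(a)=T\sum_{h=1}^{a-1}\hat\gamma_X(h)^2$ be the Box and Pierce (1970) statistic. The test $\varphi_T^*$ rejects when

$$
\mathcal T_B>z_\alpha\qquad\text{or}\qquad \max_{a\in\{B,\,2m\}}\frac{BP(a)}{a}>\sqrt{T/m}. \tag{4}
$$

The second event has vanishing probability under the null when $m=o(T)$.

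## 3 Asymptotic Theory

Section 3.1 bounds the power of every test, and Section 3.2 shows that $\varphi_T^*$ reaches the bound. Section 3.3 treats smaller dimensions. Limits are taken as $T\to\infty$.

### 3.1 A Bound on the Power of Every Test

**Assumption 2.** $M+\ell=o(T)$ and, for a fixed $c>0$,

$$
p\ge T^{1+c}\vartheta^3,\qquad\text{where }\ \vartheta=\max\{1,\min(m/B,\ T/N)\}.
$$

If $m\le B$ or $N\ge T$, the dimension condition is simply $p\ge T^{1+c}$.

**Theorem 1.** *Suppose Assumption 2 holds. Let $r=r_T$ satisfy $\limsup r<1$ and $r\sqrt{TB/p}\to\lambda\in[0,\infty)$. Every sequence of tests of asymptotic level $\alpha$ satisfies*

$$
\limsup_T\pi_T(\varphi_T,r)\le\Phi(\lambda-z_\alpha).
$$

*This remains true if both hypotheses are restricted to laws in which $\epsilon_t$ is standard normal and independent of $\mathcal F_{t-1}$.*

The last sentence shows that stronger moment restrictions on the shock would not help. The null laws in the proof are marginally i.i.d. Gaussian in both series, as in the stylized setting of Andriollo's Proposition 1.

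The idea of the proof is as follows. Let $D$ have rows $z_t'/\sqrt p$, and draw $\beta=\sqrt{r/p}\,g$ with $g$ standard normal. Without inverse causality, the covariance of $X$ given $Z$ is about $I+r(DD'-I)$. Every off-diagonal entry of $DD'$ is then evidence against the null.

Now use Proposition 1 to give the noise the conditional mean $\sqrt r\,Kg$, for a matrix $K=K(Z)$. Do so under both hypotheses. The two covariances then differ by

$$
r\,(DD'-I+KD'+DK').
$$

We want $KD'$ to cancel the entries of $DD'$ with $t-s\ge B$, while each row of $K$ remains unforecastable. To achieve this, split the omitted variables into two halves. The entries produced by each half are cancelled through a right inverse of the *other* half's design matrix, which exists because $p\gg T$. Independence of the halves makes the rows of $K$ exactly unforecastable.

### 3.2 Attaining the Bound

**Theorem 2.** *Suppose $M+\ell=o(T)$ and $T\le p=o(TB)$. Then the rejection probability of $\varphi_T^*$ tends to $\alpha$ uniformly over $\mathcal H_0$. If $r\sqrt{TB/p}\to\lambda\in[0,\infty]$, then*

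$$
\liminf_T\pi_T(\varphi_T^*,r)\ge\Phi(\lambda-z_\alpha).
$$

*For $m=1$, the same holds for the test that rejects when $\mathcal T_B>z_\alpha$.*

No mixing condition on the joint process is needed. If $|t-s|<B$, then $z_t$ and $z_s$ are both determined before either innovation is drawn. This protects the mean of the statistic under the alternative as well as its variance under the null.

Theorem 2 of Andriollo (2026) states that, in fixed dimension, the correction leaves the rate of divergence under fixed alternatives unchanged. We do not use that statement. Its proof takes the sum of squares $\mathcal T_{1\omega}$ to converge to the sum of squared cross-correlations, whereas $\mathbb E\mathcal T_{1\omega}=O(M/T)$ under finite fourth moments.

### 3.3 Fewer Cross-Correlations than Observations

**Proposition 2.** *Suppose $p\le T^{1-c}$ for a fixed $c>0$. There are a constant $C=C(c,\alpha)$ and tests $\varphi_T$ of asymptotic level $\alpha$ such that*

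$$
\liminf_T\pi_T\big(\varphi_T,\ C\sqrt p/T\big)\ge1-\alpha .
$$

Hence the exponent $1+c$ in Assumption 2 cannot be replaced by any exponent below one. The test in the proof corrects its weights block by block, adapting the online debiasing idea of Deshpande et al. (2018).

## 4 Implications for Testing Structural Shocks

Tests of weak exogeneity are used as evidence on the invertibility of a shock, and $p>T$ arises quickly in that use. Andriollo's application has about 420 monthly observations and starts from a panel of 134 series. Three years of lags of the full panel would give $p=4824$. The next result collects what the theory implies when such a panel is not first compressed into a few factors.

**Corollary 1.** *Suppose Assumption 2 holds.*

*(i) If $p=o(TB)$ and $r\sqrt{TB/p}\to\lambda<\infty$, the largest limiting guaranteed power at asymptotic level $\alpha$ is $\Phi(\lambda-z_\alpha)$, and $\varphi_T^*$ attains it.*

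*(ii) If $TB=o(p)$, and in particular if $J=1$ and $\ell=0$, every test of asymptotic level $\alpha$ has $\limsup_T\pi_T(\varphi_T,r)\le\alpha$ for each fixed $r<1$.*

*(iii) Restrict both hypotheses to laws in which $\{\epsilon_t\}$ is independent of $\{Z_t\}$. If $rT/\sqrt p\to\infty$, some test of asymptotic level $\alpha$ has guaranteed power tending to one.*

Parts (i) and (ii) follow directly from the theorems. For (iii), the restricted laws satisfy Assumption 1 for every $\ell$, so Theorem 2 applies with $\ell=\lceil\sqrt p/r\rceil$.

The table gives three examples with $\ell=0$. The last two columns report the order that $R^2$ must exceed in (iii) and in (i)–(ii), respectively.

| $N$ | Lags | No inverse causality | Unrestricted inverse causality |
|---|---|---|---|
| $T^{1.1}$ | the single lag $T^{0.5}$ | $T^{-0.45}$ | $T^{-0.2}$ |
| $T^{0.7}$ | $T^{0.45}$ to $2T^{0.45}$ | $T^{-0.425}$ | $T^{-0.15}$ |
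| $T^{0.9}$ | $1$ to $T^{0.45}$ | $T^{-0.325}$ | no fixed $R^2<1$ is detectable |

In the last row there are fewer series than observations, and $M^2/T\to0$. Yet a failure to reject is compatible with a "shock" that is 99% forecastable. To draw a conclusion from non-rejection, the practitioner must then restrict the direction of the violation, as factor methods do, or its timing, or the inverse channel.

## 5 Conclusion

With many omitted variables, the loss of power from deleting distant cross-products is unavoidable. Under Assumptions 1 and 2, inverse causality can remove the information in those terms from every test. What remains is determined by the length $B$ of the shortest feedback loop, and a banded statistic extracts all of it when $p=o(TB)$.

Several cases are left open. We do not claim that the factor $\vartheta^3$ is necessary for wide lag windows. The range $p=T^{1+o(1)}$ is not settled, and attainment is not proved when $p\asymp TB$. Theorem 1 carries over to any larger model. Theorem 2 and Proposition 2 are proved only for observed shocks and Gaussian white omitted variables.

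## Appendix A: Proof of Proposition 1 and Two Matrix Bounds

For matrices, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. For a random matrix or scalar, $\|A\|_q=(\mathbb E\|A\|^q)^{1/q}$. Constants $C$ do not depend on $T$, but may depend on $q$.

### A.1 Proof of Proposition 1

For $w\in\mathbb R^n$, put

$$
\mathcal E(u)=\exp\big(\mathrm i\,w'Y(u)+\tfrac12w'A(u)w-\tfrac12v\|w\|^2\big).
$$

By Itô's formula this is a local martingale. Its modulus is at most one, so it is a martingale. Integrating out $\eta$ gives $\mathbb E[e^{\mathrm iw'\xi}|W]=\mathcal E(\infty)$, and hence

$$
\mathbb E[e^{\mathrm iw'\xi}|\mathcal G_{t+\ell}]=\mathcal E(t+\ell).
$$

The coordinates $s\ge t$ of $Y$ have not moved by time $t+\ell$. Therefore $w_t,\dots,w_n$ enter $\mathcal E(t+\ell)$ only through the factor $\exp(-\frac v2\sum_{s\ge t}w_s^2)$. This proves the claim. ∎

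### A.2 Lagged Designs and Triangular Truncation

**Lemma A.1.** *Let $\mathbf Z$ be the $n\times p$ matrix with rows $z_1',\dots,z_n'$, where $n\ge\max(m,2)$. Fix $q\ge2$.*

*(a) If $n\le p$, then $\|\mathbf{ZZ}'/p-I\|_q\le C(x+x^2)$ with $x=\sqrt{n/p}\,\log p$.*

*(b) If $p\le n$, then $\|\mathbf Z'\mathbf Z/n-I\|_q\le C(x+x^2)$ with $x=\sqrt{p/n}\,\log n$.*

*Proof.* We use Theorem 1.5 of Tropp (2012). For fixed $d_1\times d_2$ matrices $E_i$ and independent standard normal or Rademacher variables $\zeta_i$,

$$
\mathbb P\Big(\big\|\textstyle\sum\zeta_iE_i\big\|\ge y\Big)\le(d_1+d_2)e^{-y^2/2s^2},\qquad s^2=\max\big(\|\textstyle\sum E_iE_i'\|,\|\sum E_i'E_i\|\big). \tag{A.1}
$$

The next step is the argument of Rudelson (1999). Let $Y_i$ be independent positive semidefinite $d\times d$ matrices with $\|\sum\mathbb EY_i\|\le1$. Put $e=\|\sum(Y_i-\mathbb EY_i)\|_q$ and $f=\log(2d)\,\big\|\max_i\|Y_i\|\big\|_q$. Symmetrization, (A.1), the inequality $\sum Y_i^2\preceq\max_i\|Y_i\|\sum Y_i$ and Cauchy–Schwarz give $e\le C\sqrt{f(1+e)}$. Hence $e\le C(\sqrt f+f)$.

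For (a), take $Y_i=\mathbf Z_i\mathbf Z_i'/p$, where $\mathbf Z_i$ is the $n\times m$ Toeplitz matrix of the $i$th series. It is a Gaussian series with $s^2=n$. By (A.1) and a union bound, $f\le Cx^2$.

For (b), cut the rows into consecutive groups of $m$, the last possibly shorter. Each group $\mathbf Z_i$ is a Gaussian series with $s^2=p$, and groups of the same parity are independent. Apply the bound to $Y_i=\mathbf Z_i'\mathbf Z_i/n$ for each parity. ∎

For an $n\times n$ matrix $A$ and $b\ge1$, let $\mathcal U_b(A)$ keep the entries $A_{st}$ with $t-s\ge b$ and set the others to zero. We use the classical bounds

$$
\|\mathcal U_b(A)\|_F\le\|A\|_F,\qquad \|\mathcal U_b(A)\|\le C\log n\,\|A\|. \tag{A.2}
$$

For the second, write $\mathcal U_b(A)=\int_0^1\chi(x)E_x^*AE_x\,dx$, with $E_x=\operatorname{diag}(e^{2\pi\mathrm itx})$ and $\chi(x)=\sum_{h=b}^ne^{-2\pi\mathrm ihx}$. Then use $\int_0^1|\chi|\le C\log n$.

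## Appendix B: Proofs of Theorems 1 and 2 and Proposition 2

### B.1 Proof of Theorem 1

Set

$$
n=T\lceil\log T\rceil,\qquad k=\min\Big\{m,\Big\lceil\frac{\max(B,p/T)}{\log T}\Big\rceil\Big\},\qquad b=B+k-1,
$$

and put $\theta=m/k$ and $\delta=\sqrt{n/p}\,\log p$. Then $k\le b\le M+\ell=o(T)$ and $\theta\le\vartheta\log T$.

Since $b-B\le\max(B,p/T)/\log T$ and $b\ge k$,

$$
r^2Tb/p\to\lambda^2,\qquad r^2\le\frac{Cp}{Tk}=\frac{C\theta N}{T}. \tag{B.1}
$$

The function $(\log p)^2/p$ is eventually decreasing, and $\vartheta\le m\le T$ for large $T$. So Assumption 2 gives

$$
\theta^3\delta^2\le T^{-c+o(1)},\qquad N\ge T^c. \tag{B.2}
$$

The proof has five parts.

**First: the cancelling matrix.** Generate $Z_{1-M},\dots,Z_n$ from $W$ as in Section 2.1. Split the series into two groups of sizes $N_1=\lfloor N/2\rfloor$ and $N_2=N-N_1$. Order the coordinates of $z_t$ so that $D=\mathbf Z/\sqrt p=[D_1,D_2]$. Put $G_i=D_iD_i'$ and $G=G_1+G_2$.

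For each group $i$, define

$$
U_i=\mathcal U_{M+\ell}(G_i),\qquad V_i=\mathcal U_b(G_i)-U_i,\qquad F_i=\psi(G_i)D_i,
$$

where $\psi(x)=1/\max(x,1/4)$ acts on eigenvalues. Let $H_i$ be $(N/N_i)\theta D_i$ with the columns of all lags $j\ge J+k$ set to zero. Finally, define the $n\times p$ matrix

$$
K=-\big[\,U_2F_1+V_2H_1,\ \ U_1F_2+V_1H_2\,\big].
$$

Let $R$ be the matrix $G-I$ with all entries $|t-s|\ge b$ set to zero.

**Lemma B.1.**

*(a) Row $s$ of $K$ has conditional mean zero given $\mathcal G_{s+\ell}$.*

*(b) $r\,\|G-I+KD'+DK'-R\|_F\to0$ in probability.*

*(c) For fixed $q\ge2$, $\|K\|_q\le C\sqrt\theta\,\delta\log n$.*

*(d) The map $Z\mapsto K$ is locally Lipschitz from the Euclidean norm to the Frobenius norm. Its local Lipschitz constant is at most a continuous function $\Lambda(Z)$ with $\|\Lambda\|_4\le C\sqrt{\theta/N}\log n$.*

*Proof.* (a) The entry $(G_i)_{st}$ is a sum of products of a coordinate of $Z_{s-j}$ and a coordinate of $Z_{t-j}$. If $t-s\ge M+\ell$, then $s-j<s+\ell\le t-j$ for every lag $j$. Hence $\mathbb E[(U_i)_{st}|\mathcal G_{s+\ell}]=0$.

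If $(V_{3-i})_{st}\ne0$, then $t-s\ge b$. Row $t$ of $H_i$ is then linear in variables dated $t-J-k+1\ge s+\ell$ or later, so it has conditional mean zero.

Thus every term in row $s$ of $K$ is a product of two factors from different groups, one of which has conditional mean zero. The groups are conditionally independent given $\mathcal G_{s+\ell}$, and (a) follows.

(b) The matrix $H_iD_i'$ is the normalized Gram matrix of $N_i$ series at $k$ lags. Also $H_iH_i'=(N/N_i)\theta H_iD_i'$. Lemma A.1(a) and (B.2) therefore give, for each fixed $q$,

$$
\|G_i-(N_i/N)I\|_q\le C\delta,\qquad \|H_iD_i'-I\|_q\le C\sqrt\theta\,\delta,\qquad \|H_i\|_q\le C\sqrt\theta. \tag{B.3}
$$

As $N_i/N\ge1/3$, both $G_i\succeq I/4$ with probability tending to one. On that event $F_iD_i'=I$, so

$$
KD'=-\mathcal U_b(G)-\Delta,\qquad \Delta=\sum_{i=1}^2V_{3-i}(H_iD_i'-I).
$$

The matrix in (b) then equals $-\Delta-\Delta'$. Each $V_i$ has at most $nm$ nonzero entries, each with second moment at most $1/p$. So $\mathbb E\|V_i\|_F^2\le n/N$. By (B.1)–(B.3),

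$$
r^2\|\Delta\|_F^2=O_p(\theta^2\delta^2n/T)=o_p(1).
$$

(c) Since $x\psi(x)^2\le4$, we have $\|F_i\|\le2$. The truncations ignore the diagonal, so (A.2) and (B.3) give $\|U_i\|_{2q}+\|V_i\|_{2q}\le C\delta\log n$. Now apply Hölder's inequality.

(d) Let $\partial$ denote the rate of change along a unit direction in $Z$. Each coordinate of $Z$ appears at most $m$ times in $D$ and at most $k$ times in $H_i$. Thus

$$
\|\partial D\|_F\le N^{-1/2},\qquad \|\partial H_i\|_F\le C\sqrt{\theta/N}.
$$

It follows that each of $\partial G$, $\partial G_i$, $\partial U_i$ and $\partial V_i$ has Frobenius norm at most $2\|D\|N^{-1/2}$.

The function $\psi$ is bounded by 4 and is 16-Lipschitz. For symmetric matrices, $\|\psi(A)-\psi(\tilde A)\|_F\le16\|A-\tilde A\|_F$, as one sees by evaluating both differences between eigenvectors of $A$ and of $\tilde A$. Hence $\|\partial F_i\|_F\le(32\|D\|^2+4)N^{-1/2}$.

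The product rule and (A.2) now show that we may take

$$
\Lambda=CN^{-1/2}\log n\,(1+\|D\|)^4\big(\sqrt\theta+\|H_1\|+\|H_2\|\big).
$$

The moment bound follows from (B.3). ∎

**Second: the quadratic variation.** By the martingale representation theorem, write

$$
K(u)=\mathbb E[K|\mathcal G_u]=\sum_{a=1}^N\int^uK_a(v)\,dW_{a,v}.
$$

Let $g\sim\mathcal N(0,I_p)$ be independent of $W$. The total quadratic variation of $K(u)g$ and its average over $g$ are

$$
A_g=\sum_a\int K_agg'K_a'\,du,\qquad \bar A=\sum_a\int K_aK_a'\,du .
$$

**Lemma B.2.** *$\|\bar A\|\to0$ and $r\|A_g-\bar A\|_F\to0$ in probability.*

*Proof.* We use the noncommutative Burkholder inequality of Junge and Xu (2003). For $q\ge2$ and a matrix martingale with differences $d_i$ and sum $K$, it gives

$$
\mathbb E\operatorname{tr}\Big(\sum_i\mathbb E_{i-1}[d_id_i']\Big)^{q/2}\le C_q\,\mathbb E\operatorname{tr}(KK')^{q/2},
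$$

where $C_q$ depends only on $q$.

Apply this to $K(u)$ on dyadic grids. The sum on the left is $\int\mathbb E[\sum_aK_a(u)K_a(u)'|\mathcal G_{u^-}]\,du$, where $u^-$ is the grid point preceding $u$. It converges to $\bar A$ in $L^1$ as the grid is refined, because the Brownian filtration is left-continuous. Take $q=\max(4,4/c)$. Fatou's lemma and Lemma B.1(c) give

$$
\|\bar A\|_{q/2}\le Cn^{2/q}\|K\|_q^2\le Cn^{2/q}\theta\delta^2\log^2n. \tag{B.4}
$$

By (B.2), this tends to zero.

For the second claim, let $\mathcal C=\sum_a\int\operatorname{vec}K_a(\operatorname{vec}K_a)'\,du$. The entry $(A_g)_{st}=\sum_{i,j}\mathcal C_{si,tj}g_ig_j$ is a Gaussian quadratic form. Given $W$, its mean is $\bar A_{st}$ and its variance is at most $2\sum_{i,j}\mathcal C_{si,tj}^2$. Hence $\mathbb E\|A_g-\bar A\|_F^2\le2\,\mathbb E\|\mathcal C\|_F^2$. Moreover,

$$
\|\mathcal C\|_F^2=2\sum_a\int\Big\{\sum_{a'}\int_{v>u}\langle K_a(u),K_{a'}(v)\rangle^2\,dv\Big\}du .
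$$

By the Itô isometry, the conditional mean of the braces given $\mathcal G_u$ is $\operatorname{Var}(\langle Q,K\rangle|\mathcal G_u)$, evaluated at $Q=K_a(u)$. Given $\mathcal G_u$, the vector $Z$ is Gaussian with covariance at most $I$. The Gaussian Poincaré inequality bounds this variance by $\|K_a(u)\|_F^2\,\mathbb E[\Lambda^2|\mathcal G_u]$. Therefore

$$
\mathbb E\|\mathcal C\|_F^2\le2\,\mathbb E[\Lambda^2\operatorname{tr}\bar A]\le2n\|\Lambda\|_4^2\|\bar A\|_2 .
$$

Combining this with (B.1), (B.2), (B.4) and Lemma B.1(d),

$$
r^2\,\mathbb E\|A_g-\bar A\|_F^2\le C\,\frac nT\,n^{2/q}\,\theta^3\delta^2\log^4n\le T^{-c/2+o(1)}.\qquad∎
$$

**Third: stationary null and alternative laws.** Fix $\bar r$ with $\limsup r<\bar r<1$. Put $r_*=r(1+p^{-1/4})$ and $\beta_g=\sqrt{r_*/p}\,g$. The event $r\le\|\beta_g\|^2\le\bar r$ has probability tending to one. We construct laws only for $g$ in this event. Conditioning the prior on it changes all mixtures by $o(1)$ in total variation.

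Fix such a $g$. Let $Y(u)$ be $\sqrt{r_*}K(u)g$, stopped when the operator norm of its quadratic variation first reaches $(1-\bar r)/2$. By Lemma B.1(a), Proposition 1 applies. Use it with $v=1$ for the null and with $v=1-\|\beta_g\|^2$ for the alternative.

Set $\epsilon_t=\xi_t/\sqrt v$ for $1\le t\le n$. For $1-M\le t\le0$, let the $\epsilon_t$ be standard normals independent of everything else. This defines a block of $n+M$ pairs $(\epsilon_t,Z_t)$. Place independent copies of the block end to end, all with the same $g$. Then shift the time origin uniformly over $n+M$ positions.

The resulting process is strictly stationary. Given the shift, $Z$ is i.i.d. standard normal, and $\epsilon_t$ is standard normal and independent of $(\epsilon_s,\ s<t;\ Z_s,\ s<t+\ell)$. These properties therefore also hold unconditionally.

Define $X$ by (2), with $\beta=0$ for the null and $\beta=\beta_g$ for the alternative. We obtain laws $P_{0,g}\in\mathcal H_0$ and $P_{1,g}\in\mathcal H_1(r)$, both in the restricted class of the theorem. It suffices to bound the power of tests between their mixtures over $g$.

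**Fourth: reduction to two Gaussian laws.** With probability $(n-T+1)/(n+M)\to1$, the sample dates $1,\dots,T$ occupy a set $\mathcal S$ of consecutive positions among $1,\dots,n$ in one block. Reveal $\mathcal S$ and that block's $W$ to the statistician. Their law is the same under both mixtures, and they are independent of $g$. The sample is a function of $(\mathcal S,W,X_{\mathcal S})$, where $X\in\mathbb R^n$ now denotes the block's shocks.

By Lemma B.2, the stopping occurs with probability tending to zero. When it does not occur, the law of $X$ given $(g,W)$ is

$$
\begin{aligned}
&\mathcal N\big(\sqrt{r_*}Kg,\ I-r_*A_g\big)&&\text{under the null},\\
&\mathcal N\big(\sqrt{r_*}(D+K)g,\ (1-\|\beta_g\|^2)I-r_*A_g\big)&&\text{under the alternative}.
\end{aligned}
$$

Consider two normal laws with the same mean and with covariance eigenvalues bounded away from zero. By Pinsker's inequality, their total variation distance is at most a constant times the Frobenius distance between the covariances.

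Lemma B.2 thus lets us replace $A_g$ by $\bar A$. We may also replace $\|\beta_g\|^2$ by $r_*$, because $\sqrt n\,\big|\|\beta_g\|^2-r_*\big|=O_p(\sqrt{n/p})$. By bounded convergence, both replacements cost $o(1)$ in total variation.

The covariances no longer depend on $g$, so $g$ can be integrated out exactly. Given $W$, the two laws become centered normal, with covariances

$$
\Sigma=I+r_*(KK'-\bar A)\qquad\text{and}\qquad \Sigma+r_*(G-I+KD'+DK').
$$

We have $\|\Sigma-I\|=o_p(1)$ by Lemmas B.1(c) and B.2, and $\|R\|=o_p(1)$ by (A.2) and (B.3). By Lemma B.1(b), the second covariance may be replaced by $\Sigma+r_*R$. Throughout this step, the approximating laws may be defined arbitrarily on exceptional events of vanishing probability.

**Fifth: the likelihood ratio.** Let $R_{\mathcal S}$ and $\Sigma_{\mathcal S}$ be the principal submatrices on $\mathcal S$. The entries of $G-I$ have mean zero, with variance $1/p$ off the diagonal and $2/p$ on it. Hence

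$$
\mathbb E\|R_{\mathcal S}\|_F^2=\frac2p\sum_{h=0}^{b-1}(T-h)\sim\frac{2Tb}{p}.
$$

The Poincaré inequality and the bound on $\partial G$ give $\operatorname{Var}\|R_{\mathcal S}\|_F\le4\,\mathbb E\|D\|^2/N\to0$. By (B.1), $r_*^2\|R_{\mathcal S}\|_F^2\to2\lambda^2$ in probability.

The eigenvalues $e_i$ of $r_*\Sigma_{\mathcal S}^{-1/2}R_{\mathcal S}\Sigma_{\mathcal S}^{-1/2}$ therefore satisfy $\max|e_i|\to0$ and $\sum e_i^2\to2\lambda^2$ in probability. Under the approximating null, the log-likelihood ratio is

$$
\frac12\sum_i\Big(\frac{e_i}{1+e_i}\zeta_i^2-\log(1+e_i)\Big),
$$

where the $\zeta_i$ are i.i.d. standard normal given $(\mathcal S,W)$. By Lyapunov's theorem it converges in law to $\mathcal N(-\lambda^2/2,\lambda^2)$. The Neyman–Pearson lemma and Le Cam's third lemma bound the limiting power at level $\alpha$ by $\Phi(\lambda-z_\alpha)$. If $\lambda=0$, the likelihood ratio tends to one and the bound is $\alpha$.

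The guaranteed power is at most the power against the mixture, so the theorem follows. ∎

### B.2 Proof of Theorem 2

The hypotheses imply $B\to\infty$, $B+m=o(T)$, $B\le p$ and $\nu\sim TB$. We argue along an arbitrary sequence of laws satisfying Assumption 1. Put

$$
\rho=\|\beta\|,\qquad \mu_t=\beta'z_t,\qquad S_{ts}=z_t'z_s,\qquad \gamma(h)=\mathbb E\mu_t\mu_{t-h},\qquad \Xi=\sum_{h\in\mathbb Z}\gamma(h)^2 .
$$

Note that $\gamma(h)=0$ for $|h|\ge m$. The key timing fact is

$$
z_s\ \text{ is }\mathcal F_{t-1}\text{-measurable whenever }s<t+B. \tag{B.5}
$$

With all dates restricted to $1,\dots,T$,

$$
\sqrt{\nu p}\,\mathcal T_B=\sigma^2\sum_t\epsilon_tw_t+\sigma\sum_t\epsilon_ty_t+\sum_{0<t-s<B}\mu_t\mu_sS_{ts}, \tag{B.6}
$$

where $w_t=\sum_{s:\,0<t-s<B}\epsilon_sS_{ts}$ and $y_t=\sum_{s:\,0<|t-s|<B}\mu_sS_{ts}$.

We use two standard facts about Gaussian polynomials (Janson, 1997). A Wick polynomial of degree $d$ with kernel $f$ has variance at most $d!\,\|f\|^2$. For polynomials of fixed degree, the $L^4$ and $L^2$ norms are comparable. The inner product of the unsymmetrized kernels of $S_{ts}$ and $S_{t's'}$ is

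$$
\sum_{i,i'}\mathbb E[z_{t,i}z_{t',i'}]\,\mathbb E[z_{s,i}z_{s',i'}]=N\,(m-|t-t'|)_+\,\mathbf 1\{t-t'=s-s'\}. \tag{B.7}
$$

For $t\ne s$, we have $\mathbb ES_{ts}=0$, $\mathbb ES_{ts}^2=p$ and $\mathbb ES_{ts}^4\le Cp^2$.

**First: the leading term.** By (B.5), the coefficients $S_{ts}$ in $w_t$ are $\mathcal F_{t-B}$-measurable. Thus

$$
\mathbb E[w_t^2|\mathcal F_{t-B}]=v_t:=\sum_{s:\,0<t-s<B}S_{ts}^2,\qquad \sum_t\mathbb Ev_t=\nu p .
$$

Burkholder's and Minkowski's inequalities give $\mathbb Ew_t^4\le C\,\mathbb Ev_t^2\le C(Bp)^2$.

The variables $w_t^2-v_t$ are uncorrelated at distances of at least $B$. The $v_t$ are independent at distances of at least $B+m$. Hence

$$
\operatorname{Var}\Big(\sum_tw_t^2\Big)\le CT(B+m)(Bp)^2=o\big((\nu p)^2\big).
$$

Also $\sum_t\mathbb E(\epsilon_tw_t)^4/(\nu p)^2=O(1/T)$. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) gives

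$$
\mathcal T^0:=(\nu p)^{-1/2}\sum_t\epsilon_tw_t\xrightarrow{d}\mathcal N(0,1).
$$

Under the null, $\mathcal T_B=\mathcal T^0$ and $\mathbb E\,BP(a)\le a$. The second event in (4) then has probability at most $2\sqrt{m/T}$. This proves the statement about size.

**Second: the mixed term.** By (B.5), $y_t$ is $\mathcal F_{t-1}$-measurable. Its Wick component of degree three has variance at most $12Bp\rho^2$, by (B.7). Its linear component is a sum of at most $4B$ terms, each with standard deviation at most $\rho$. Since $B\le p$, we get $\mathbb Ey_t^2\le CBp\rho^2$. The second term of (B.6) is therefore $O_p(\rho\sqrt{\nu p})$.

**Third: the signal term.** The last term of (B.6) depends on $Z$ alone. By Isserlis' formula its mean is

$$
\nu\rho^2+\sum_{h=1}^{B-1}(T-h)\gamma(2h).
$$

The second summand is at most $T\sqrt{B\,\Xi}\le C\sqrt{\nu p\,\Xi}$ in absolute value, since $T\le p$. Wick's theorem splits the centered term into three pieces.

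1. The component of degree four. By (B.7), its variance is at most $24\nu p\,\Xi$.
2. The contraction of $\mu_t$ with $\mu_s$, namely $\sum\gamma(t-s)S_{ts}$. By (B.7), its variance is at most $2Tmp\sum_{0<h<B}\gamma(h)^2$.
3. The contractions of one factor $\mu$ with $S_{ts}$. For each pair $(s,t)$, these are four centered products of two normal variables, each variable having variance at most $\rho^2$. Each pair is independent of all but $O(B(B+m))$ others. The total variance is $O(\nu B(B+m)\rho^4)=o(\nu^2\rho^4)$.

Suppose for now that

$$
\Xi=O(\rho^2)+o(1),\qquad \sum_{0<h<B}\gamma(h)^2=o(B/m). \tag{B.8}
$$

With $\lambda_T=\rho^2\sqrt{\nu/p}$, the bounds above give

$$
\mathcal T_B=\sigma^2\mathcal T^0+\lambda_T(1+o_p(1))+O_p(\rho)+o_p(1).
$$

Along a subsequence on which $\lambda_T$ is bounded, $\rho\to0$ because $\nu/p\to\infty$. Then $\mathcal T_B-\lambda_T\xrightarrow{d}\mathcal N(0,1)$. Along a subsequence on which $\lambda_T\to\infty$, we have $\mathcal T_B\to\infty$ in probability. So for laws in $\mathcal H_1(r)$ satisfying (B.8),

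$$
\liminf\mathbb P(\mathcal T_B>z_\alpha)\ge\Phi(\lambda-z_\alpha). \tag{B.9}
$$

If $m=1$, (B.8) always holds. This proves the last sentence of the theorem.

**Fourth: removing (B.8).** Suppose the power claim fails. Then along some subsequence of laws in $\mathcal H_1(r)$, the rejection probability converges to a limit below $\Phi(\lambda-z_\alpha)$. Let $\mathcal A$ be the event that neither Box–Pierce statistic rejects. Along this subsequence, $\mathbb P(\mathcal A)$ is bounded away from zero. We show that (B.8) follows, which contradicts (B.9).

For a series $x$, set to zero outside $1,\dots,T$, consider the Bartlett estimate

$$
f_x(\omega)=\sum_{|h|<2m}\Big(1-\frac{|h|}{2m}\Big)\hat\gamma_x(h)e^{\mathrm ih\omega}=\frac1{2mT}\sum_{u\in\mathbb Z}\Big|\sum_{t=u+1}^{u+2m}x_te^{\mathrm it\omega}\Big|^2 .
$$

Let $|\cdot|_2$ be the $L^2$ norm under the uniform law on $[0,2\pi]$. Since $\mu=X-\sigma\epsilon$, the second expression gives $0\le f_\mu\le2f_X+2f_\epsilon$. Multiply by $f_\mu$ and integrate:

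$$
|f_\mu|_2^2\le2\hat\gamma_\mu(0)\big(\hat\gamma_X(0)+\hat\gamma_\epsilon(0)\big)+2|f_\mu|_2\big(|f_X-\hat\gamma_X(0)|_2+|f_\epsilon-\hat\gamma_\epsilon(0)|_2\big).
$$

The first term is $O_p(\rho^2)$. On $\mathcal A$, $|f_X-\hat\gamma_X(0)|_2^2\le4\sqrt{m/T}$. Also $\mathbb E|f_\epsilon-\hat\gamma_\epsilon(0)|_2^2\le4m/T$. Thus $|f_\mu|_2^2\le O_p(\rho^2)+o_p(1)$ on $\mathcal A$.

On the other hand, $\hat\gamma_\mu(h)$ has mean $(1-|h|/T)\gamma(h)$ and, by Isserlis' formula, variance at most $2\Xi/T$. Since $m=o(T)$,

$$
|f_\mu|_2^2\ge\tfrac14\sum_{|h|<m}\hat\gamma_\mu(h)^2=\tfrac14\,\Xi\,(1+o_p(1)).
$$

The quantity $\Xi$ is nonrandom and $\mathbb P(\mathcal A)$ is bounded away from zero. The first half of (B.8) follows.

For $0<h<B$, every part of $\hat\gamma_X(h)$ that involves $\epsilon$ is a martingale sum, by (B.5). Hence

$$
\mathbb E\sum_{0<h<B}\big(\hat\gamma_X(h)-(1-h/T)\gamma(h)\big)^2\le CB(1+\Xi)/T=O(B/T).
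$$

On $\mathcal A$, $\sum_{0<h<B}\hat\gamma_X(h)^2\le B/\sqrt{mT}$. It follows that $\sum_{0<h<B}\gamma(h)^2=O(B/\sqrt{mT})=o(B/m)$. This is the second half of (B.8). ∎

### B.3 Proof of Proposition 2

Let $L=\lceil2/c\rceil$. Take consecutive blocks of dates $I_0,\dots,I_L$, each of length $n=\lfloor T/(L+1)\rfloor$, and put $V_i=n^{-1}\sum_{t\in I_i}z_tz_t'$. By Lemma A.1(b), the event

$$
\mathcal B=\Big\{\max_i\|V_i-I\|\le T^{-c/3}\Big\}
$$

has probability tending to one.

Let $v=n^{-1}\sum_{t\in I_0}z_tX_t$ and $u_1=v/\|v\|$, with $u_1=0$ if $v=0$. Define $u_{i+1}=(I-V_i)u_i$ recursively. Since $V_iu_i=u_i-u_{i+1}$, the statistic

$$
\hat\tau=\frac1n\sum_{i=1}^L\sum_{t\in I_i}(u_i'z_t)X_t
$$

equals $\beta'(u_1-u_{L+1})+S$, where $S$ is a martingale sum. On $\mathcal B$, for large $T$, we have $\|u_{L+1}\|\le T^{-2/3}$, and the predictable variation of $S$ is at most $n^{-1}\sum_iu_i'V_iu_i\le2/n$.

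Put $a=2/\sqrt\alpha$. Stop $S$ before its predictable variation exceeds $2/n$ and apply Chebyshev's inequality. This gives $\mathbb P(\sqrt n|S|>a)\le\alpha/2+o(1)$, uniformly over the model. The test that rejects when $\sqrt n\,\hat\tau>a$ thus has asymptotic level $\alpha$.

Under an alternative, $v=V_0\beta+\zeta$, where $\mathbb E\|\zeta\|^2\le p/n$ and $\mathbb E(\beta'\zeta)^2\le\|\beta\|^2/n$. With probability at least $1-\alpha/2$,

$$
\|\zeta\|\le a\sqrt{p/n}\qquad\text{and}\qquad|\beta'\zeta|\le a\|\beta\|/\sqrt n .
$$

Let $y=\sqrt n\|\beta\|$. On the intersection of this event with $\mathcal B$, and for $y>2a$,

$$
\sqrt n\,\beta'u_1\ge\frac{y^2/2-ay}{2y+a\sqrt p}.
$$

If $\|\beta\|^2\ge C\sqrt p/T$ with $C=C(c,\alpha)$ large enough, then $y>2a$ and the right side exceeds $2a+1$. Since $\sqrt n\,|\beta'u_{L+1}|\to0$ on $\mathcal B$, the test rejects with probability at least $1-\alpha-o(1)$. ∎
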